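# Resource-Constrained Project Scheduling with Time Lags: Following a Priority List with Dynamic Release Dates is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract** Fest, Möhring, Stork, and Uetz resolve resource conflicts in project scheduling by raising release dates, without recording a precedence constraint. Their algorithm begins by following priority lists down single paths of the enumeration tree. We ask which schedule such a path leads to. With precedence constraints in place of release dates, it can be computed in polynomial time. With dynamic release dates and binary encoded data, we show that it is PSPACE-complete to decide whether it meets a given makespan. This holds for the shortest-processing-time list on dedicated machines without any maximal time lags, on instances where neither the dominance rules of the algorithm nor, under its initial upper bound, its consistency tests interfere. With maximal time lags, it holds for the basic scheme on a single machine. In both cases the decisions along the path do not contradict each other. In contrast, if there are no maximal time lags and at most $w$ of the $n$ jobs can run simultaneously, every non-contradicting path has at most $n^{3w+2}$ steps, and an exponent linear in $w$ is necessary.

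## 1 Introduction

In the problem $PS|temp|C_{\max}$, jobs are to be scheduled without preemption, subject to limited resources and to minimal and maximal time lags, so that the makespan is minimal. A classical solution approach starts from the earliest start schedule and removes resource conflicts one by one. Bartusch, Möhring, and Radermacher (1988) and De Reyck and Herroelen (1998) do so by adding precedence constraints, and Schwindt (1998) by adding disjunctive ones. For a later approach by clause learning, see Schutt, Feydy, Stuckey, and Wallace (2013).

Fest, Möhring, Stork, and Uetz (1998) add no constraint between jobs at all. They raise the release dates of the delayed jobs, so that a node of their enumeration tree is just a vector of start times. Nodes become cheap, but a conflict may return after it has been resolved, an effect which they attribute to maximal time lags. Before the actual search, their algorithm obtains upper bounds by descending the tree according to standard priority lists. We call such a descent a *dive*.

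In this paper we ask how hard it is to tell which schedule a dive finds. If conflicts are resolved by precedence constraints, every step orders a pair of jobs for good, and a dive ends after at most $\binom n2$ steps. With release dates, the obvious bound is only pseudo-polynomial. One might still hope to skip the repetitions and compute the outcome directly, at least when the decisions taken are consistent with each other. Fest et al. call such paths *non-contradicting*.

We show that this is impossible unless P = PSPACE. Deciding whether a dive meets a given makespan is PSPACE-complete, although the scheduling problem itself is in NP. Maximal time lags are not needed for this. It suffices to have dedicated machines, two different processing times, release dates, and nonnegative time lags that form disjoint stars (Theorem 1). On these instances the dive is non-contradicting, is dominated by no node outside it, and is unaffected by consistency tests under the initial upper bound (Proposition 1). With maximal time lags, the basic scheme is hard already on one machine (Theorem 2). If maximal time lags are absent and only a bounded number of jobs can run at once, however, all non-contradicting paths have polynomial length (Theorem 3). So for such paths, maximal time lags and unbounded parallelism each cause PSPACE-hardness, and excluding both removes it.

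Results of this type are known for the Lemke-Howson algorithm (Goldberg, Papadimitriou, and Savani 2013) and for the simplex method (Adler, Papadimitriou, and Rubinstein 2014; Fearnley and Savani 2015; see also Disser and Skutella 2019). We are not aware of one for a conflict-based scheduling procedure. It has long been known that correcting labels one arc at a time can take exponentially many steps (Johnson 1973). Kletzander, Dekker, Schutt, and Stuckey (2026) discuss the related slow propagation of difference constraints, and Möhring, Skutella, and Stork (2004) study earliest start schedules for fixed systems of disjunctive constraints. In these settings the final result does not depend on the order of the updates. In a dive it does, because a decision is taken only if two jobs happen to overlap. Our reductions use a clock that drives a computation, as in Fearnley and Savani (2015). They assign time intervals to truth assignments, as in Fearnley, Ibsen-Jensen, and Savani (2020). The upper bound uses a variant of the Strahler number of a tree (see Esparza, Luttenberger, and Schlund 2014).

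Section 2 fixes the notation. Section 3 treats instances without maximal time lags, and Section 4 treats a single machine. The upper bound is proved in Section 5, and Section 6 discusses the limits of the results.

## 2 Model and Notation

There are real jobs $1,\dots,n$ with positive integral processing times $p_j$, and dummy jobs $0$ and $n+1$ for the start and end of the project. A schedule $S$ with $S_0=0$ is *time-feasible* if $S_j\ge S_i+d_{ij}$ for all $i,j$. The matrix $(d_{ij})$ is transitively closed, with $d_{jj}=0$, $d_{0j}\ge0$, and $d_{j,n+1}\ge p_j$. The makespan is $S_{n+1}$. An instance has *no maximal time lags* if every finite $d_{ij}$ is nonnegative. All numbers are encoded in binary.

A set of real jobs is *forbidden* if its total demand exceeds the capacity of some resource. No single job is forbidden. The *width* is the largest size of a set that is not forbidden. A *machine* is a resource of capacity one. Let $\mathcal A(S,t)$ be the set of jobs in process during $[t,t+1)$. If it is forbidden, $S$ has a *conflict* at $t$. A time-feasible schedule without conflicts is *feasible*.

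The enumeration tree of Fest et al. (1998) has the earliest start schedule as its root. Let $S$ be a node whose first conflict is at time $t$. A *minimal delaying alternative* $\mathcal M\to\mathcal N$ partitions $\mathcal A(S,t)$ into a maximal non-forbidden set $\mathcal M$ and the rest $\mathcal N$. The corresponding *step* leads to the child $S'$ given by
$$
\theta=\min_{i\in\mathcal M}\{S_i+p_i\},\qquad S'_k=\max\Big\{S_k,\ \max_{j\in\mathcal N}\{\theta+d_{jk}\}\Big\}. \tag{1}
$$
A child that violates a deadline is discarded. Our constructions have no deadlines.

The jobs that attain the minimum in (1) are *critical*. A path from the root is *non-contradicting* if there is one time-feasible schedule $S^*$ such that every step of the path has a critical job $i$ with
$$
S^*_i+p_i\le S^*_j\qquad\text{for all } j\in\mathcal N. \tag{2}
$$

Given a priority list, the *dive* scans $\mathcal A(S,t)$ in list order and puts a job into $\mathcal M$ whenever it fits. In our hard instances every step is a choice between delaying one of two jobs, so the details of this convention do not matter. A list is *compatible* if $i$ precedes $j$ whenever $d_{ij}\ge0$ for distinct real jobs $i,j$. We study the following problem.

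> DIVE. Given an instance, a priority list, and an integer $B$, does the dive reach a feasible schedule of makespan at most $B$?

Every step raises a start time and lowers none. We can therefore simulate the dive, storing only the current schedule, until it ends or the makespan exceeds $B$. Thus DIVE is in PSPACE.

Both reductions start from a formula
$$
\Phi=\forall y_m\,\exists y_{m-1}\cdots\forall y_2\,\exists y_1\ \varphi(y_1,\dots,y_m),
$$
where $m\ge2$ is even and $\varphi$ is a disjunction of nonempty, consistent conjunctions of literals, called *terms*. Deciding whether $\Phi$ is false is PSPACE-complete. This follows from the standard version with a conjunctive normal form (Stockmeyer and Meyer 1973) by negating and adding dummy variables. A term *permits* a value of $y_k$ if this value falsifies none of its literals.

## 3 Hardness without maximal time lags

The idea is to use a long job as a timer. A unit job follows its start at a fixed distance and interrupts a long job on another machine. If the first long job is itself interrupted early enough, it carries the unit job away, and the second interruption does not take place at that time. This provides negation.

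### 3.1 Timer networks

A *timer network* is a loopless digraph, possibly with parallel arcs, together with an integer $H\ge2$, integral arc lengths $1\le\ell_e\le H$, and integral release dates $r_v\ge0$. We require $r_v\le r_u+\ell_e$ for every arc $e=(u,v)$. The network defines the following instance.

- Every node $v$ has its own machine and a *long job* $v$ on it, with processing time $H$ and release date $r_v$.
- Every arc $e=(u,v)$ has a *unit job* $e$ on the machine of $v$, with the time lag $S_e\ge S_u+\ell_e-1$.

We use the shortest-processing-time (SPT) list, with ties broken arbitrarily.

The network also defines a process on labels $x_v$, starting from $x_v=r_v$. At time $s=1,2,\dots$, an arc $e=(u,v)$ *fires* if
$$
x_u+\ell_e=s\qquad\text{and}\qquad x_v<s\le x_v+H, \tag{3}
$$
and then $x_v$ is set to $s$. The network is *generic* if at no moment two arcs have the same value $x_u+\ell_e$.

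**Lemma 1.** *In a generic network, the steps of the dive are the firings, in chronological order. Throughout, $S_v=x_v$ for all nodes and $S_e+1=x_u+\ell_e$ for all arcs $e=(u,v)$. In the step for $e=(u,v)$, the conflict set consists of $e$ and long jobs, $\mathcal N=\{v\}$, and $e$ is critical.*

*Proof.* We use induction on $s$. Suppose that the schedule corresponds to the labels just before time $s$ and has no conflict before $s-1$. Long jobs use different machines, and by genericity no two unit jobs overlap. Hence there is a conflict at $s-1$ exactly if a unit job $e=(u,v)$ completes at $s$ and overlaps $v$, which is condition (3). The list then delays only $v$. No job in process completes before $e$, so $\theta=s$. Job $v$ moves to $s$, and the unit jobs of its outgoing arcs follow it to start times of at least $s$. No conflict before $s$ remains. □

The values taken by $x_v$ are the *pulses* of $v$. An arc $e=(u,v)$ *passes on* a pulse $t$ of $u$ if $u$ has no pulse in the open interval $(t,t+\ell_e)$. In this case $t+\ell_e$ is a pulse of $v$, provided that $t+\ell_e\le H$. Indeed, either $e$ fires at that time or $t+\ell_e=r_v$. Conversely, every pulse of $v$ other than $r_v$ arises in this way.

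To make networks generic, we perturb the lengths. Number the arcs $1,\dots,\mu$ and measure time in units of $2^\mu$ periods. In these units, arc number $i$ has length $\lambda+2^{-i}$, where the integer $\lambda\ge0$ is its *nominal length*. The integer part of the length of a path is then the sum of its nominal lengths, and the fractional part determines its arcs. In particular, paths with different last arcs have different lengths.

The *nominal time* of a pulse is its integer part. Let $a\le a'$ be the nominal times of two consecutive pulses of a node, and suppose that the first pulse is the length of a path ending in that node. For an outgoing arc of nominal length $\lambda$ we have:
$$
\text{the first pulse is passed on if } a'-a>\lambda,\text{ and is not passed on if } a'-a<\lambda. \tag{4}
$$
The last pulse of a node is always passed on.

### 3.2 Evaluation of a formula

An integer $0\le a<2^{m-k}$ encodes values of $y_m,\dots,y_{k+1}$ by its binary digits, with $y_m$ most significant. Let $f_0(a)$ be the value of $\varphi$, and let
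$$
f_k(a)=\neg\big(f_{k-1}(2a)\vee f_{k-1}(2a+1)\big)\qquad(1\le k\le m).
$$
Two successive levels of this recursion form a conjunction of two disjunctions. Hence $f_m(0)$ is the value of $\Phi$. Put
$$
P=2m+2,\quad E=2^mP,\quad H=3E-2,\quad \delta_k=m+1-k,\quad W_k=2^kP-\delta_k .
$$
The *core* of our network is the following acyclic digraph. All stated lengths are nominal.

- **Clocks.** For every term $C$ of $\varphi$, and also for the empty term $C=\emptyset$, there are nodes $c^C_m,\dots,c^C_0$. All nodes $c^C_m$ are one common source $c$. For every value $b$ of $y_k$ that $C$ permits, there is an arc $(c^C_k,c^C_{k-1})$ of length $b\,2^{k-1}P$.
- **Gates.** There are nodes $g_1,\dots,g_m$ and arcs $(c^\emptyset_k,g_k)$ of length $0$. There is an arc $(c^C_0,g_1)$ of length $W_0$ for every term $C$ of $\varphi$, and an arc $(g_k,g_{k+1})$ of length $W_k$ for $1\le k<m$.
- **Output.** Let $z=g_m$. There are two further arcs $(c,z)$, of lengths $E$ and $2E-2$.

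The release date of a node is the exact length of a shortest path from $c$ to it. Thus every pulse in the core is the length of a path from $c$. Apart from the two output arcs, these paths have nominal length at most $E-P+\sum_{k=0}^{m-1}W_k<2E-2$. In particular, all of them are shorter than $H$.

**Lemma 2.** *In the core, the last pulse $\Lambda$ of $z$ has nominal time $2E-2$. If $\Phi$ is true, the first two pulses of $z$ have nominal times $0$ and $E$. If $\Phi$ is false, the nominal times of any two consecutive pulses of $z$ differ by at most $E-2$.*

*Proof.* We first claim that $c^C_k$ has exactly one pulse of nominal time $a2^kP$ for every $a$ whose digits $C$ permits, and no other pulses. This holds for $k=m$. If it holds for $k$, then consecutive pulses of $c^C_k$ are nominally at least $2^kP$ apart. By (4), every outgoing arc passes on all of them, which gives the claim for $k-1$.

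It follows that $g_k$ receives a *clock pulse* at the start of each *block* $[a2^kP,(a+1)2^kP)$, $0\le a<2^{m-k}$. The first of these is its release date, since all other paths to $g_k$ have positive nominal length. We call the remaining pulses of $g_k$ before time $E$ *signals*, and prove two statements by induction.

- $(A_k)$, for $0\le k<m$: The signals of $g_{k+1}$ have the nominal times $(a+1)2^kP-\delta_k$, for exactly those $a$ with $f_k(a)=1$.
- $(B_k)$, for $1\le k\le m$: Block $a$ of $g_k$ contains a signal if and only if $f_k(a)=0$. The nominal offset $o$ of a signal from the start of its block satisfies $\delta_k<o<W_k$.

Statement $(A_0)$ follows from the claim on the clocks, since $\varphi$ holds exactly if one of its terms does.

Assume $(A_{k-1})$. Block $a$ contains a signal exactly if $f_{k-1}(2a)=1$ or $f_{k-1}(2a+1)=1$. The possible offsets are $2^{k-1}P-\delta_{k-1}$ and $2^kP-\delta_{k-1}$. Both are at least $m+1>\delta_k$, and both are less than $W_k$ because $\delta_{k-1}>\delta_k$. This proves $(B_k)$.

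Now assume $(B_k)$ with $k<m$, and apply (4) to the arc $(g_k,g_{k+1})$. If block $a$ contains a signal, then its clock pulse is followed by another pulse within nominal distance less than $W_k$, and is not passed on. Otherwise there is no further pulse within nominal distance less than $2^kP$. The clock pulse is then passed on, and arrives at nominal time $(a+1)2^kP-\delta_k$. A signal outside the last block is followed by another pulse within nominal distance $2^kP-o<W_k$, so it is not passed on. A signal in the last block, or any later pulse, can only arrive after time $E$. This proves $(A_k)$.

Finally, $z$ has pulses of nominal times $0$, $E$, and $2E-2$, and none after these. By $(B_m)$, it has no signal if $\Phi$ is true. If $\Phi$ is false, it has a signal with nominal time between $2$ and $E-2$. □

### 3.3 Reading off the result

The answer is so far only a gap between two temporary start times of $z$. We make it permanent by a race. Add a node $v^*$ with release date $0$, an arc $e^+=(z,v^*)$ of nominal length $E-1$, and an arc $e^-=(v^*,z)$ of nominal length $2E$. Since $E\ge24$, their exact lengths $\ell^+$ and $\ell^-$ satisfy
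$$
\Lambda<\ell^-<\Lambda+\ell^+<H<\ell^++\ell^- . \tag{5}
$$

**Lemma 3.** *If $\Phi$ is true, then $e^-$ never fires, and finally $x_z=\Lambda$ and $x_{v^*}=\Lambda+\ell^+$. If $\Phi$ is false, then $e^+$ never fires, and finally $x_z=\ell^-$ and $x_{v^*}=0$. In both cases the network is generic.*

*Proof.* The new arcs affect only $z$ and $v^*$. Moreover, $e^-$ cannot fire before time $\ell^->\Lambda$. So Lemma 2 describes the pulses of $z$ up to that time.

Let $\Phi$ be true. By (4), $e^+$ passes on the first pulse of $z$, and fires at nominal time $E-1$. From then on $x_{v^*}+\ell^->H$, so $e^-$ does not fire up to time $H$. By that time, $x_z=\Lambda$ and $x_{v^*}=\Lambda+\ell^+$. Now $x_{v^*}+\ell^->x_z+H$, and (3) shows that $e^-$ never fires.

Let $\Phi$ be false. By (4), $e^+$ passes on no pulse earlier than $\Lambda$. As $\ell^-<\Lambda+\ell^+$, the arc $e^-$ fires first, at time $\ell^-$. Now $x_z+\ell^+>H=x_{v^*}+H$, so $e^+$ never fires.

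Once one of $e^+,e^-$ has fired, the other has a value $x_u+\ell_e>H$. With this single exception, the value of every arc is at all times less than $H$, and is the length of a path that ends with this arc. Hence the values are distinct. □

**Theorem 1.** *DIVE is PSPACE-complete for the SPT list, even if every job requires exactly one dedicated machine, there are only two different processing times, and the temporal constraints consist of release dates and nonnegative time lags that form disjoint out-stars.*

*Proof.* The instance can be constructed in polynomial time. By Lemmas 1 and 3, the dive ends in a feasible schedule. Every unit job completes no later than its long predecessor, so the makespan is $H+\max_v x_v$. This is $H+\ell^-<H+2E+1$ if $\Phi$ is false, and at least $H+3E-3$ if $\Phi$ is true. Take $B=H+2E+1$. □

Hardness also holds for compatible lists, if a third processing time is allowed. Delete $e^-$, and give $v^*$ the processing time $E$ and a time lag $2H$ to the end of the project. List the long jobs in topological order, each followed by the unit jobs of its outgoing arcs. Every unit job still has priority over the long job on its machine, so the core behaves as before. By Lemma 2, $v^*$ is delayed exactly if $\Phi$ is true, and we can take $B=2H$.

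### 3.4 Dominance rules and consistency tests

Fest et al. (1998, Section 4) strengthen the basic scheme in several ways. They discard contradicting paths and schedules with unforced idle times. They discard a node $S$ if it is *dominated* by a node $S'\le S$ on another path. They also tighten the constraints by tests that use an upper bound $T$ on the makespan. We show that none of this touches the dive of Theorem 1. Time is again measured in single periods.

**Proposition 1.** *For the instances of Theorem 1, the dive is non-contradicting, and each of its nodes $S$ has the following properties.*

1. *At every time before the makespan, some job is in process.*
2. *No node outside the dive dominates $S$.*
3. *For every real job $j$, there is a feasible schedule $S'\ge S$ of makespan at most $3H+n$ in which $S'_j=S_j$ and $j$ is the first job on its machine.*

*Proof.* In the final schedule, $S_e+1\le S_v$ holds for every arc $e=(u,v)$ that ever fires. For arcs of the core, this is because the last pulse of $u$ is passed on. For $e^+$ and $e^-$, it follows from Lemma 3. So the final schedule satisfies (2).

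Job $c$ is in process during $[0,H)$, and all long jobs start before $H$. Every unit job runs while its long predecessor does. This proves the first property.

In the step for $e=(u,v)$, the only other minimal delaying alternative has $\mathcal N=\{e\}$. Then $\mathcal M$ consists of long jobs, so $S_e\ge H$ in the resulting child and in all its descendants. On the dive, an arc that ever fires has $S_e<H$ throughout, by the proof of Lemma 3. This proves the second property.

For the third, keep $j$ in place, together with its long predecessor if $j$ is a unit job. These two jobs use different machines. Start all other long jobs at $2H$, and process all other unit jobs consecutively from time $3H$. All jobs complete before $2H$ in $S$, so this schedule is feasible and has the required properties. □

The initial bound $T=\sum_j\max\{p_j,\max_i d_{ji}\}$ of Fest et al. is at least $3H+n$. Under this bound, the third property shows that no valid test can raise the start time of a real job or fix the order of two jobs on one machine. Their refined update of release dates also agrees with (1), since no time lag leads from $v$ to $e$ and the third property holds for the child. Finally, their rule of repeating earlier decisions changes nothing, because a conflict involving $e=(u,v)$ is always resolved by delaying $v$.

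The hardness carries over to the output of the exact algorithm.

**Corollary 1.** *Consider the branch-and-bound algorithm that begins with the SPT dive and replaces its incumbent only by strictly better schedules. It is PSPACE-hard to decide whether the optimal schedule it returns starts a given job at time $0$. This holds on instances without maximal time lags for which some optimal schedule can be found in polynomial time.*

*Proof.* Add to the above instance with $n$ jobs a job of length $2H+n$ on a new machine. The steps of the dive are unchanged. Its final schedule now has makespan $2H+n$, so it is optimal and is returned. It starts $v^*$ at $0$ exactly if $\Phi$ is false. Another optimal schedule starts the new job at $0$, the long jobs at $H$, and the unit jobs consecutively from $2H$. □

## 4 Hardness on a single machine

The previous construction runs many timers in parallel. With maximal time lags, we can store a number in a rigid group of jobs that is spread over the time axis. The rule of resolving the first conflict then acts as a priority order on instructions.

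### 4.1 Shift systems

A *shift system* consists of an integer $L$, integer variables with initial values, and a list of rules $(u,v,\alpha,\beta)$. Here $u$ and $v$ are different variables and $-L\le\alpha<\beta\le L$. A rule *applies* if $\alpha\le v-u<\beta$, and executing it sets $v:=u+\beta$. The system repeatedly executes the first rule that applies. It is *acyclic* if the arcs $(u,v)$ of its rules form an acyclic digraph.

**Lemma 4.** *Consider an acyclic shift system with $R$ rules whose values stay in $[0,L]$, and one of its variables $g$. In polynomial time one can construct a single-machine instance and a compatible list whose dive is non-contradicting and ends in a feasible schedule of makespan $4L(R+1)+g+1$, where $g$ has its final value.*

*Proof.* For rule number $\rho$, say $(u,v,\alpha,\beta)$, take a job $a_\rho$ of length $\beta-\alpha$ and a unit job $b_\rho$. Take one more unit job $f$. The start times are to represent the variables by
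$$
S_{a_\rho}=4L\rho+u+\alpha,\qquad S_{b_\rho}=4L\rho+v,\qquad S_f=4L(R+1)+g .
$$
Minimal and maximal time lags fix the differences between the start times of jobs that represent the same variable. Release dates encode the initial values. The list $a_1,b_1,\dots,a_R,b_R,f$ is compatible.

Both jobs of rule $\rho$ run within $[4L\rho-L,\,4L\rho+2L]$. These intervals are disjoint and precede $f$. The two jobs overlap exactly if the rule applies. Hence the first conflict is $\{a_\rho,b_\rho\}$ for the first applicable rule, and delaying $b_\rho$ sets $v:=u+\beta$. The values are bounded and only increase, so the dive ends.

By acyclicity, there are values, at least the initial ones, with $v\ge u+\beta$ for all rules. They define a time-feasible schedule that satisfies (2). □

### 4.2 Evaluation of a formula

Let $Q=11$ and $L=2^mQ$. Our system has *counters* $c_m,\dots,c_0$ and *registers*. Each register $v$ has a level $k$, and its *content* is $v-c_k$. For $0\le k\le m$, the registers of level $k$ are $g_k$ and one register $h^C_k$ for every term $C$ of $\varphi$. All $h^C_m$ are one common register $h$, and all $h^C_0$ are identified with $g_0$. Initially $h=5$, and all other variables are $0$. The content $5$ stands for "true".

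The rules come in three groups, in this order.

1. **Resets.** These are $(c_k,c_{k-1},-L,0)$ for $1\le k\le m$, and $(c_k,v,-L,0)$ for every register $v$ of level $k$. A reset raises its second variable to the first if it is smaller.

2. **Logic.** Every register $v$ of level $k$ has the *amplifier* $(c_k,v,2,5)$. For registers $u,v$ whose levels are $k-1$ and $k$ in some order, and for $b,\tau\in\{0,1\}$, the *link* $[u,v,b,\tau]$ is the rule $(u,v,\alpha,\alpha+1)$ with
$$
\alpha=\pm b\,2^{k-1}Q+\tau-5 .
$$
The sign is positive if $v$ has level $k-1$, and negative otherwise. For $1\le k\le m$ we include the following links:
   - $[h^C_k,h^C_{k-1},b,\tau]$ for every term $C$, both $\tau$, and every value $b$ of $y_k$ that $C$ permits;
   - $[g_{k-1},g_k,b,\tau]$ for all $b$ and $\tau$, if $y_k$ is existential;
   - $[g_{k-1},g_k,0,0]$ and $[g_{k-1},g_k,1,1]$, if $y_k$ is universal.

3. **Ticks.** These are $(c_k,c_{k-1},0,2^{k-1}Q)$ for $k=1,\dots,m$, in this order.

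The system is acyclic. To see this, order the counters by decreasing level, then the registers $h^C_k$ with $k\ge1$ by decreasing level, and then $g_0,\dots,g_m$.

**Lemma 5.** *All values stay in $[0,L]$. The final value of $g_m$ is $5$ if $\Phi$ is true, and at most $1$ otherwise.*

*Proof.* We claim that whenever no reset applies, all contents lie in $\{0,1,2,5\}$, and
$$
c_m=0,\qquad c_{k-1}-c_k=y_k\,2^{k-1}Q\quad\text{with } y_k\in\{0,1\}\qquad(1\le k\le m).
$$
This holds initially. In such a state, an amplifier applies exactly to the content $2$ and raises it to $5$. Now consider a link $[u,v,b,\tau]$. Contents differ by at most $5$, and $Q>10$. So the link applies exactly if $y_k=b$ and the content of $u$ exceeds that of $v$ by $5-\tau$. This means that $u$ has content $5$ and $v$ has content $\tau$. The link raises the content of $v$ to $\tau+1$. Hence the logic rules preserve the claim and make no reset applicable.

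When no logic rule applies, the next rule is the tick for the smallest $k$ with $y_k=0$. It raises $c_{k-1}$ by $2^{k-1}Q$. The resets then raise $c_{k-2},\dots,c_0$ to the new value of $c_{k-1}$. In total, each $c_i$ with $i<k$ grows by $2^iQ>5$. The resets therefore also set the contents of all registers of level less than $k$ to $0$. Higher levels are unaffected. Thus the claim is preserved, and the binary number $y_m\dots y_1$ has increased by one. The system stops after it has run through all assignments. No value exceeds $(2^m-1)Q+5<L$.

Call a maximal period in which $y_m,\dots,y_{k+1}$ are constant a *phase of level $k$*. Except for $h$, the registers of level $k$ enter each such phase with content $0$, and their contents do not decrease during it. Before every tick, and before the system stops, the logic rules are exhausted.

By downward induction on $k\ge1$, register $h^C_k$ reaches content $5$ in a phase exactly if $C$ permits the current values of $y_m,\dots,y_{k+1}$. In this case it does so before the first tick of the phase. Consequently, $g_0$ reaches content $5$ exactly for the assignments that satisfy $\varphi$.

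A phase of level $k$ consists of two phases of level $k-1$, first with $y_k=0$ and then with $y_k=1$. If $y_k$ is existential, $g_k$ reaches content $2$, and hence $5$, exactly if $g_{k-1}$ reaches content $5$ in at least one of them. If $y_k$ is universal, the first of them is needed to raise the content from $0$ to $1$, and the second to raise it from $1$ to $2$. By induction, $g_k$ reaches content $5$ exactly if $\varphi$, with $y_k,\dots,y_1$ quantified as in $\Phi$, is true under the current values of the other variables. Otherwise its content stays at most $1$. The case $k=m$ is the assertion. □

Applying Lemma 4 with $g=g_m$ and $B=4L(R+1)+2$, we obtain the following.

**Theorem 2.** *With minimal and maximal time lags, DIVE is PSPACE-complete on a single machine, even if the list is compatible and the dive is non-contradicting.*

This theorem concerns the basic scheme (1). We do not claim an analogue of Proposition 1 for it.

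## 5 Short paths for bounded width

We now exclude both sources of hardness. The key observation is that a decision can be undone only through a job that stays in process from the decision until it is undone. Few such jobs exist at any one time.

**Theorem 3.** *In an instance of width $w$ without maximal time lags, every non-contradicting path has at most $n^{3w+2}$ steps. Conversely, for all $w,k\ge2$ there is such an instance with $n=w+(w-1)k$ jobs whose SPT dive is non-contradicting and has at least $k^{w-1}-1$ steps.*

*Proof.* Number the steps of the path. Let step $q$ have conflict time $t_q$, alternative $\mathcal M_q\to\mathcal N_q$, and value $\theta_q>t_q$ in (1). Choose $S^*$ and critical jobs $i_q$ that satisfy (2), and fix some $j_q\in\mathcal N_q$.

A step *moves* a job if it changes its start time. Step $q$ moves all jobs of $\mathcal N_q$. If it moves a real job $i$, then $d_{gi}\ge0$ for some $g\in\mathcal N_q$, and the new start time of $i$ is at least $\theta_q$. So no conflict at or before $t_q$ remains, and $t_1<t_2<\cdots$.

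*A forest on the steps.* If some step $q'\ge q$ moves $i_q$, call the first such step the *parent* of $q$. Otherwise $q$ is a *root*. For the parent $q'$, choose a *witness* $g\in\mathcal N_{q'}$ with $d_{g,i_q}\ge0$. Then
$$
S^*_{i_{q'}}<S^*_g\le S^*_{i_q}.
$$
Hence $q'>q$, and every chain of successive parents contains at most $n$ steps.

Just before step $q'$, the witness starts no later than $i_q$, and thus no later than $t_q$. It has therefore not been moved in the steps $q,\dots,q'-1$. Since it is in process at $t_{q'}$, it was also in process at $t_q,\dots,t_{q'-1}$. Consequently,
$$
g\in\mathcal M_s\ \text{ and }\ q'\text{ is the first step from } s \text{ on that moves } g,\qquad\text{for all } q\le s<q'. \tag{6}
$$

*Degrees.* After step $q$, job $j_q$ starts no earlier than $i_q$ completes. The two jobs cannot overlap again until $i_q$ is moved. Thus different roots have different pairs $(i_q,j_q)$, and so do different children of the same step. There are therefore at most $n(n-1)$ roots, and every step has at most $n(n-1)$ children.

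*Ranks.* Call a step $q'$ *open at $s$* if $s<q'$ and $q'$ has a child $q\le s$. By (6), different steps that are open at $s$ have different witnesses in $\mathcal M_s$. So at most $w$ steps are open at $s$. Let $F_q$ consist of $q$ and its descendants. The *rank* of $q$ is the maximum, over $s$, of the number of steps in $F_q$ that are open at $s$. Ranks are at most $w$, they do not decrease from child to parent, and exactly the leaves have rank $0$.

We claim that a step $q$ of rank $\kappa\ge1$ has at most one child of rank $\kappa$. Suppose that $q_1$ and $q_2$ are two such children. Let $\kappa$ steps of $F_{q_1}$ be open at $s_1$ and $\kappa$ steps of $F_{q_2}$ be open at $s_2$, where $s_1\le s_2$. Then $F_{q_1}$ contains a step that is at most $s_2$, while $q>q_2>s_2$. On the chain from that step up to $q$, the first step greater than $s_2$ is open at $s_2$. It does not belong to $F_{q_2}$. Hence $q$ has rank at least $\kappa+1$, a contradiction.

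*Counting.* Let $N_\kappa$ be the largest size of a set $F_q$ with $q$ of rank at most $\kappa$, so that $N_0=1$. If $q$ has rank $\kappa\ge1$, the steps of rank $\kappa$ in $F_q$ form a single chain. Therefore
$$
N_\kappa\le n+n\cdot n(n-1)\,N_{\kappa-1}\le n^3N_{\kappa-1}.
$$
Summing over the roots gives at most $n^2\cdot n^{3w}$ steps.

*Lower bound.* Take a timer network with nodes $u_{w-1},\dots,u_0$. Join $u_i$ to $u_{i-1}$ by $k$ parallel arcs of nominal lengths $b\,k^{i-1}$, $0\le b<k$. Let $H=k^{w-1}$, and let the release dates be the distances from $u_{w-1}$. All arc values are lengths of paths, so the network is generic. As for the clocks in Lemma 2, every pulse is passed on, and $u_0$ has $k^{w-1}$ pulses. By Lemma 1, the dive has at least $k^{w-1}-1$ steps. Its final schedule satisfies (2). □

The assumption on the path cannot be dropped. Take three jobs of length $2$ with release dates $0,1,2$ on one machine, and always delay the job that started earlier. The same pattern reappears one period later after every step. In the following case, however, the assumption holds automatically.

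**Corollary 2.** *For a fixed number $w$ of identical parallel machines, compatible lists, and no maximal time lags, the dive has at most $n^{3w+2}$ steps. In particular, DIVE is then solvable in polynomial time.*

*Proof.* In every step, $\mathcal M$ consists of the first $w$ jobs of the conflict set in list order. Processing all jobs in list order, with sufficiently long pauses, gives a time-feasible schedule that satisfies (2). Now apply Theorem 3. □

For $w=1$, this differs from the setting of Theorem 2 only in the absence of maximal time lags.

## 6 Concluding Remarks

A dive with dynamic release dates stores nothing but the current start times. This is enough memory to evaluate quantified Boolean formulas, even when all its decisions are consistent. Unless NP = PSPACE, there is in general not even a short certificate that the heuristic meets a given makespan. The repetition of conflicts responsible for this needs no maximal time lags. Minimal time lags that are shorter than the processing times already produce it.

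The results have two limits. First, they require large numbers. A dive makes at most $nB+1$ steps before it ends or exceeds $B$, so DIVE is solvable in pseudo-polynomial time, and our theorems say nothing against the good performance reported for benchmark instances with small data. Second, the statement on consistency tests assumes a weak upper bound, such as the one available before the first schedule is found. We leave open whether the hardness persists for non-contradicting dives if the processing times are bounded and only the time lags are large.
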